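# Sample Size at the Least Favorable Point: Sequential Treatment Choice with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data a decision maker needs to match the minimax regret of an oracle who knows the identified set. We add sequential sampling to the Gaussian limit problem of Montiel Olea, Qiu, and Stoye (2026b), assuming Lipschitz bounds but neither convexity nor centrosymmetry. If a linear function fits between the scaled directional derivatives of the two bounds, the smallest expected sample size at the least favorable point has a closed form, and a Wald test attains it whenever it is positive. If none fits, coming within $\varepsilon$ of the oracle takes an expected sample size of exact order $1/\varepsilon$. For convex parameter spaces that satisfy a growth condition, we also solve the minimax problem at every positive sampling cost: it is optimal either to collect no data or to run a Wald test on one linear index with constant sampling shares. We apply the results to contaminated outcomes and to evidence aggregation.

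## 1 Introduction

A policy maker is about to commission a study. She knows that even unlimited data would only bound the effect of the policy, so some regret is unavoidable. When has she collected enough?

Montiel Olea, Qiu, and Stoye (2026b, henceforth MQS) approximate treatment choice with partial identification by a Gaussian problem localized at a *least favorable point*. This is a reduced-form value at which an oracle who knows the identified set has the highest minimax regret. Call that regret $V$. In the cases they solve, $V$ is attained once the data are precise enough, and their rule then adds noise to the data. We ask for the least amount of data that supports the oracle's performance, when the policy maker may choose sequentially what to sample and when to stop.

The answer depends on the geometry of the least favorable point. MQS observe that the directional derivative of the upper bound there lies below a fixed multiple of that of the lower bound. We show that what matters is whether a linear function fits in between. Throughout, we take these derivatives to be Lipschitz and measure expected sample size at the least favorable point.

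If a linear function fits, Theorem 1 gives the smallest expected sample size $N^*$ that attains $V$. With differentiable bounds, it is the sample size at which the absolute $t$-ratios of the two bounds multiply to one. A sequential probability ratio test attains it. A deterministic sample size must be larger by a factor that equals $\pi/2$ for symmetric bounds and grows without limit with their asymmetry.

If no linear function fits, Theorem 2 shows that no finite expected sample size attains $V$. Regret $V+\varepsilon$ takes an expected sample size of exact order $1/\varepsilon$, whereas deterministic sample sizes must grow faster than $\varepsilon^{-\beta}$ for every $\beta<2$.

Theorem 3 adds a cost per observation. It solves the minimax problem exactly for every convex parameter space that satisfies a growth condition, with any finite number of data sources. The main difficulty is that regret plus expected cost has no evident concavity in the parameter. We overcome it by showing that the operating characteristic of Wald's test has negative Schwarzian derivative. Theorem 4 carries this solution over to regular parametric models in a local asymptotic sense.

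**Related Literature.** The oracle problem is due to Manski (2007). Stoye (2012), Yata (2021), and Montiel Olea, Qiu, and Stoye (2026a) solve Gaussian problems with a fixed sample size and a convex, centrosymmetric parameter space; Qiu and Stoye (2026) give an overview. MQS remove centrosymmetry for differentiable bounds and leave open the case with neither property. Theorems 1 and 2 treat the sequential version of that case. They also determine when the fixed-sample game has value $V$, although we do not solve that game in general.

Minimax sequential treatment choice goes back to Maurice (1957) and DeGroot (1960). The work closest to Theorem 3 is Adusumilli (2022). For two arms with unrestricted, point-identified means, he shows that Neyman allocation with symmetric stopping boundaries is minimax. His limit problem is a special case of ours. Epanomeritakis and Viviano (2026) study the decision to collect more data in a finite-horizon problem. We know of no earlier minimax sequential solution with partial identification or for general convex parameter spaces. Our reduction to a hardest pair of states follows the strategy of Donoho (1994) and Yata (2021), and the sampling shares are those of Elfving (1952).

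Implementing a fractional rule from data resembles a Bernoulli factory. Nacu and Peres (2005) relate the smoothness of a factory's target to its running time and obtain $n^{-1/2}$ tails for Lipschitz targets. Mendo (2019) bounds running times with the inequality of Wolfowitz (1947), as we do. The construction in Theorem 2 adapts ideas of Nacu and Peres, Rhee and Glynn (2015), and Koskela et al. (2025). In our problem no target is given: the rule need only lie between two curves that touch at the least favorable point. The obstruction at kinks is related to that in Hirano and Porter (2012).

**Outline.** Section 2 gives an example, Section 3 sets up the problem, and Section 4 states the results. Section 5 contains applications and Section 6 concludes. Proofs are in the Appendix.

## 2 Illustrative Example

Let the welfare contrast $u$ lie in $[h-C,h+C]$. The decision maker (DM) observes a Brownian motion with drift $h$ and variance $\sigma^2$ per unit of time. The oracle's regret is largest at $h=0$, where it equals $C/2$. A DM who observes the process for a fixed time attains this value if and only if that time is at least $(\pi/2)\sigma^2/C^2$.

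Suppose instead that she stops when the process first reaches $\pm\sigma^2/C$ and treats everyone if it stops at the upper level. She then treats with probability $\alpha(h)=1/(1+e^{-2h/C})$. Because $e^x\ge 1+x$,
$$(C+h)(1-\alpha(h))\le C/2,\qquad (C-h)\alpha(h)\le C/2 .$$
So she matches the oracle without randomizing, and her expected sample size is at most $\sigma^2/C^2$.

She cannot do with less. Both inequalities bind at $h=0$ for any procedure that attains $C/2$. This forces $\alpha(0)=1/2$ and $\alpha'(0)=1/(2C)$, and the sequential Cramér–Rao inequality then gives an expected sample size of at least $\sigma^2/C^2$. When the bounds have kinks, no slope need be compatible with both constraints.

## 3 The Sequential Decision Problem

### 3.1 Setup

The limiting parameter space of MQS is
$$\Theta_\infty=\{(h,u)\in\mathbb R^d\times\mathbb R:\ -L+\underline f(h)\le u\le U+\overline f(h)\}.$$
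Here $h$ is the local reduced-form parameter and $u$ is the welfare contrast. In their notation, $U=\overline C$, $L=-\underline C$, $\overline f(h)=\overline I^{(1)}(\mu_0;G_0h)$, and $\underline f(h)=\underline I^{(1)}(\mu_0;G_0h)$. Put
$$\kappa_0=\frac{L^2}{U^2},\qquad \alpha_0=\frac{U}{U+L},\qquad V=\frac{UL}{U+L}.$$

**Assumption 1.** $U,L>0$. The functions $\overline f$ and $\underline f$ are positively homogeneous and Lipschitz, and $\kappa_0\overline f\le\underline f$.

The inequality is Lemma 2(i) of MQS. The Lipschitz property holds whenever the original bounds are locally Lipschitz. At $h=0$, the oracle treats a fraction $\alpha_0$ and has regret $V$. Define the compact convex set
$$\mathcal P=\{p\in\mathbb R^d:\ \overline f(h)\le p^\top h\le \underline f(h)/\kappa_0\ \text{ for all }h\}.$$
It is a singleton if both derivatives are linear. By the Hahn–Banach sandwich theorem, it is nonempty if $\overline f$ is concave and $\underline f$ is convex. Otherwise it may be empty.

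### 3.2 Sequential Procedures

There are $J$ data sources with positive semidefinite information matrices $\mathbf I_1,\dots,\mathbf I_J$, whose sum is nonsingular. For sampling shares $w$ in the simplex, let $\mathbf I(w)=\sum_jw_j\mathbf I_j$. Define a norm and its dual by
$$\|h\|=\max_j\,(h^\top\mathbf I_jh)^{1/2},\qquad \|p\|_*=\max_{\|h\|\le1}p^\top h .$$

A *procedure* consists of progressively measurable shares $w_t$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable action $D\in[0,1]$. The initial $\sigma$-field may contain randomization devices. Under $P_h$, the DM observes
$$dS_t=\mathbf I(w_t)h\,dt+\mathbf I(w_t)^{1/2}dZ_t,\qquad S_0=0,$$
where $Z$ is a standard Brownian motion. With $Q_t=\int_0^t\mathbf I(w_s)\,ds$, the density of $P_h$ with respect to $P_0$ on $\mathcal F_t$ is
$$\Lambda_t(h)=\exp(h^\top S_t-h^\top Q_th/2).$$
We require $\tau<\infty$ almost surely throughout the parameter space. A *fixed design* has constant $w$ and deterministic $\tau$. The problem of MQS has $J=1$ and $\tau=1$.

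Write $\alpha(h)=\mathbb E_hD$. Regret at $(h,u)$ is $u(\mathbf 1\{u\ge0\}-\alpha(h))$. We study
$$N(\varepsilon)=\inf\{\mathbb E_0\tau:\ \text{regret is at most }V+\varepsilon\text{ throughout }\Theta_\infty\},$$
and $N^{\rm fix}(\varepsilon)$, the same infimum over fixed designs. For a cost $c>0$ and a parameter space $\Theta$, we also study
$$\mathcal V(c)=\inf_{\text{procedures}}\ \sup_{(h,u)\in\Theta}\ \big\{u(\mathbf 1\{u\ge0\}-\alpha(h))+c\,\mathbb E_h\tau\big\}.$$

### 3.3 Index Tests

Let $\|p\|_*=1$, and let $e$ maximize $p^\top h$ over $\|h\|\le1$. The Kuhn–Tucker conditions give shares $w$ with $\mathbf I(w)e=p$ and $e^\top\mathbf I(w)e=1$. Under these constant shares, $X_t=e^\top S_t-v_0t$ is a Brownian motion with unit variance and drift $v=p^\top h-v_0$.

For $A,B>0$, the *index test* $(p,v_0,A,B)$ stops when $X$ leaves $(-B,A)$ and sets $D=\mathbf 1\{X_\tau=A\}$. It is a sequential probability ratio test. With $W=A+B$, its probability of not treating and its expected duration are
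$$q(v)=\frac{e^{2Av}-1}{e^{2Wv}-1},\qquad T(v)=\frac{A-Wq(v)}{v}. \tag{1}$$
Both extend smoothly to $v=0$, with $q(0)=A/W$, $q'(0)=-AB/W$, and $T(0)=AB$.

## 4 Solving the Sequential Problem

### 4.1 When a Linear Function Fits

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal P\neq\emptyset$. Let $\bar p$ minimize $\|p\|_*$ over $\mathcal P$, and put $\sigma=\|\bar p\|_*$ and $N^*=\sigma^2L/U^3$.*

*(i) $N(0)=\lim_{\varepsilon\downarrow0}N(\varepsilon)=N^*$.*

*(ii) If $\sigma>0$, the index test $(\bar p/\sigma,\,0,\,\sigma L/U^2,\,\sigma/U)$ has worst-case regret $V$ and $\mathbb E_0\tau=N^*$. At every $h$ it has $\mathbb E_h\tau\le2N^*$, and $\mathbb E_h\tau\le N^*$ if $U=L$. If $J=1$, it is the only procedure with worst-case regret $V$ and $\mathbb E_0\tau=N^*$, up to null sets.*

*(iii) $N^{\rm fix}(0)=N^*\,\alpha_0(1-\alpha_0)\big/\phi(\Phi^{-1}(\alpha_0))^2$.*

With differentiable bounds, the efficient estimators of the two bounds have standard deviations $\sigma_U=\sigma$ and $\sigma_L=\kappa_0\sigma$ per unit of sampling. Hence $N^*=\sigma_U\sigma_L/(UL)$, which is the statement about $t$-ratios in the Introduction.

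The factor in (iii) is $\pi/2$ at $\alpha_0=1/2$ and about $2.9$ at $\alpha_0=0.1$. It diverges as $\alpha_0$ tends to $0$ or $1$. In the cases MQS cover, (iii) is the threshold in their Theorems 2(i) and 4(i).

Beyond that threshold, the fixed-sample problem can have infinitely many solutions (Montiel Olea, Qiu, and Stoye, 2026a). With one source, part (ii) shows that economizing on data selects a single procedure, and it never treats a fraction of the population.

### 4.2 When No Linear Function Fits

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal P=\emptyset$.*

*(i) There are $K_1,K_2>0$ such that $K_1/\varepsilon\le N(\varepsilon)\le K_2/\varepsilon$ for all small $\varepsilon>0$. The upper bound is achieved by a sample size drawn independently of the data.*

*(ii) Worst-case regret $V$ is attained by some procedure, but by none with $\mathbb E_0\tau<\infty$.*

*(iii) For every $\beta<2$, $\varepsilon^{\beta}N^{\rm fix}(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.*

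The gain in (i) over (iii) arises because regret depends on a procedure only through its mean action. A large sample, drawn with small probability, can correct the bias of a small one.

**Corollary 1.** *Suppose Assumption 1 holds and $\Theta=\Theta_\infty$. As $c\downarrow0$, $\mathcal V(c)=V+cN^*+o(c)$ if $\mathcal P\ne\emptyset$, and $\mathcal V(c)-V$ is of exact order $\sqrt c$ if $\mathcal P=\emptyset$.*

### 4.3 Costly Sampling in Convex Models

In this subsection the bounds need not be positively homogeneous.

**Assumption 2.** $\Theta\subset\mathbb R^d\times\mathbb R$ is convex and contains points with $u>0$ and with $u<0$. For some $K$, we have $u-u'\le K(1+\|h-h'\|)$ whenever $(h,u),(h',u')\in\Theta$ and $u\ge0\ge u'$.

The growth condition holds for every subset of $\Theta_\infty$ if $\mathcal P\ne\emptyset$, since then $\kappa_0u-u'\le\kappa_0U+L+\kappa_0p^\top(h-h')$. It also covers point-identified problems in which $u$ is affine in $h$.

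Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws. For $\lambda\in(0,1)$ and $x,y,\delta>0$, define
$$\mathcal B(\lambda,x,y,\delta)=\min_{(a,b)\in[0,1]^2}\Big\{\lambda x(1-a)+(1-\lambda)yb+\frac{2c}{\delta^2}\big[\lambda\,\mathrm{kl}(a,b)+(1-\lambda)\,\mathrm{kl}(b,a)\big]\Big\}, \tag{2}$$
and let $\mathcal B(\lambda,x,y,0)=\min\{\lambda x,(1-\lambda)y\}$. Think of two states at distance $\delta$, with welfare contrasts $x$ and $-y$ and treatment probabilities $a$ and $b$. Let $\mathcal K$ be the closure of the convex set $\{(u,-u',h-h'):(h,u),(h',u')\in\Theta\}$, and put
$$\mathcal B^*=\sup\{\mathcal B(\lambda,x,y,\|z\|):\ \lambda\in(0,1),\ (x,y,z)\in\mathcal K,\ x,y>0\}. \tag{3}$$

**Theorem 3.** *Suppose Assumption 2 holds and $c>0$. Then $\mathcal V(c)=\mathcal B^*$, and the supremum in (3) is attained. Let $(\lambda,x,y,z)$ attain it, and put $\delta=\|z\|$.*

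*(i) If $\delta=0$, then $u$ is bounded on $\Theta$, and the procedure $\tau=0$, $D=x/(x+y)$ is minimax.*

*(ii) If $\delta>0$, then (2) has a unique minimizer $(a,b)$, with $0<b<a<1$. An index test with*
$$A=\frac1\delta\log\frac ab,\qquad B=\frac1\delta\log\frac{1-b}{1-a}$$
*is minimax. Its direction $p$ is a subgradient of $\|\cdot\|$ at $z$, and $p$ and $v_0$ are determined by (9) below.*

Thus the DM gains nothing from adapting her sampling shares, from tracking more than one index, or from boundaries that are nonlinear in time. Whenever $u$ is unbounded on $\Theta$, she has a minimax procedure with only all-or-nothing assignments, however wide the identified set.

### 4.4 Local Asymptotic Optimality

Now let source $j$ deliver independent draws from $P_{j,\gamma}$. In the $n$th problem, $\gamma=\gamma_0+h/\sqrt n$ and the welfare contrast is $u/\sqrt n$, with $(h,u)\in\Theta$. Each draw costs $c/n^{3/2}$. The DM chooses sources and the total number of draws $\mathsf N$ adaptively. Her risk, multiplied by $\sqrt n$, is
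$$R_n(h,u)=u(\mathbf 1\{u\ge0\}-\mathbb E D)+c\,\mathbb E\mathsf N/n .$$

**Assumption 3.** Each family $P_{j,\gamma}$ is differentiable in quadratic mean at $\gamma_0$, with score $s_j$ and information $\mathbf I_j$. For all $h,h'$,
$$n\,\mathrm{KL}\big(P_{j,\gamma_0+h/\sqrt n},P_{j,\gamma_0+h'/\sqrt n}\big)\to\tfrac12(h-h')^\top\mathbf I_j(h-h').$$

**Theorem 4.** *Suppose Assumptions 2 and 3 hold, and let $F$ range over finite subsets of $\Theta$. Every sequence of procedures satisfies $\sup_F\liminf_n\max_FR_n\ge\mathcal V(c)$. Some sequence, which may depend on $\gamma_0$, satisfies $\limsup_n\max_FR_n\le\mathcal V(c)$ for every $F$.*

In case (ii) of Theorem 3, the optimal sequence replaces $X$ by a random walk of truncated scores.

## 5 Applications

### 5.1 Contaminated Outcomes

Consider the trial with binary outcomes in Section 5.1 of MQS. In each arm, an outcome is unusable with known probability $k$. Usable outcomes have success rates $\gamma_1,\gamma_0\in[0,1]$, and the identified set is the interval with endpoints $(1-k)(\gamma_1-\gamma_0)\pm k$. The oracle's worst-case regret is $k/2$. Here the answer is exact, with no approximation and no shrinking of the identified set.

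**Proposition 1.** *Let $k=1/(m+1)$ for an integer $m\ge1$. Assign each subject to an arm by a fair coin. Score $+1$ for a usable success under treatment or a usable failure under control, and $-1$ for any other usable outcome. Stop when the total reaches $\pm m$, and treat if it is positive.*

*This procedure has worst-case regret $k/2$ and uses at most $m(m+1)$ subjects in expectation. Every procedure with worst-case regret $k/2$ uses at least $m(m+1)$ subjects in expectation when $\gamma_1=\gamma_0=1/2$.*

With 10 percent contamination, the DM stops at a lead of nine and needs at most 90 subjects on average.

### 5.2 Evidence Aggregation

Following Ishihara and Kitagawa (2021), let source $j$ be a country whose effect $h_j$ is measured with variance $\sigma_j^2$. Then $\|p\|_*=\sum_j\sigma_j|p_j|$.

Suppose the target effect is within $C$ of every country's effect. Then $\overline f=\min_jh_j$, $\underline f=\max_jh_j$, and $\mathcal P$ is the simplex. Theorem 1 gives $N^*=\min_j\sigma_j^2/C^2$, attained by sampling only the least noisy country.

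Now suppose there are three countries, and the target effect is only known to be within $C$ of at least two of them. The identified set always lies within $C$ of the median effect, and it equals that interval when the three effects are close. So zero is still least favorable and $V=C/2$ is unchanged. But now $\overline f=\underline f=\operatorname{med}(h)$, which is not linear, so $\mathcal P=\emptyset$. By Theorem 2, allowing for one misleading country leaves the oracle's worst-case regret unchanged, yet makes the expected sample size needed to attain it infinite.

## 6 Conclusion

In the limit problem of MQS, the directional derivatives at the least favorable point decide whether a finite expected sample size can match the oracle. When it can, they also give the smallest such sample size. In convex models satisfying our growth condition, the problem can be solved at any sampling cost.

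Three questions remain. We have not found the constant in Theorem 2(i). When $U\ne L$, we know the smallest worst-case expected sample size only within a factor of two. Finally, Theorem 4 treats $\gamma_0$ as known, and estimating its nuisance components along the way needs a further argument.

## Appendix A: Proofs of Main Results

Write $\theta=V/U^2$, and note that $\alpha_0=V/L$ and $1-\alpha_0=V/U$.

### A.1 Properties of Wald's Test

**Lemma 1.** *The functions $q$ and $1-q$ in (1) are log-concave. The function $G=1/q$ has a positive and increasing derivative. Also $T\le2AB$, and $T\le AB$ if $A=B$.*

*Proof.* We have $\log G=Bv+\log(\sinh Wv/\sinh Av)$. For $v\ne0$,
$$(\log G)''=\frac{A^2}{\sinh^2Av}-\frac{W^2}{\sinh^2Wv}>0,$$
because $\sinh(x)/x$ increases in $|x|$. So $G$ is strictly convex. Since $G\to1$ as $v\to-\infty$, we get $G'>0$. The reflection $(v,A,B)\mapsto(-v,B,A)$ exchanges $q$ and $1-q$ and preserves $T$.

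For $v>0$, let $\psi(s)=(1-e^{-2vs})/(1-e^{-2vW})$ on $[0,W]$, so that $1-q(v)=\psi(B)$. The Green function of $-d^2/ds^2$ on $[0,W]$ with pole $B$ is at most $AB/W$. Hence
$$\psi(B)-\frac BW\le\frac{AB}{W}\int_0^W(-\psi'')=\frac{2vAB}{W},$$
and $T=(W\psi(B)-B)/v\le2AB$. Reflection covers $v<0$. If $A=B$, then $T=A\tanh(Av)/v\le A^2$. ∎

**Lemma 2.** *The function $\rho=(G')^{-1/2}$ is convex; that is, $G$ has nonpositive Schwarzian derivative.*

*Proof.* We use the following rule (Pólya and Szegő, 1976, Part V). If the $\lambda_i$ are distinct reals and the $P_i$ are nonzero real polynomials, then $\sum_iP_i(v)e^{\lambda_iv}$ has at most $\sum_i(\deg P_i+1)-1$ real zeros, counted with multiplicity.

Suppose $\rho''(v_1)=0$, and let $l$ be the tangent line of $\rho$ at $v_1$. Near $v_1$, define
$$M(v)=G(v_1)+\int_{v_1}^vl^{-2}=G(v_1)+\frac{v-v_1}{l(v_1)l(v)} .$$
Then $G-M=O((v-v_1)^4)$, and $\tilde l=lM$ is affine. Therefore
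$$E(v)=(e^{2Av}-1)(lG-\tilde l)=l\,e^{2Wv}-\tilde l\,e^{2Av}+(\tilde l-l)$$
has at least five real zeros: four at $v_1$, and one more from the first factor. It is not identically zero, since $l\neq0$.

By the rule, $E$ has exactly five zeros, and its three affine coefficients have nonzero slopes. Call these $s_2,s_1,s_0$, in the order displayed. They sum to zero.

An odd number of zeros means opposite signs at $\pm\infty$, so $s_0$ and $s_2$ have the same sign. By Rolle's theorem and the rule, $E''$ has exactly three zeros. Its two affine coefficients have slopes $4W^2s_2$ and $4A^2s_1$, so $s_1$ and $s_2$ also have the same sign. This contradicts $s_0+s_1+s_2=0$.

Thus $\rho''$ never vanishes. A positive function on $\mathbb R$ cannot be strictly concave, so $\rho''>0$. ∎

**Lemma 3.** *Let $\beta,c>0$ and $x\in\mathbb R$. Every critical point of $F(v)=(x+\beta v)q(v)+cT(v)$ is a global maximum. The same holds for $(x-\beta v)(1-q(v))+cT(v)$.*

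*Proof.* By reflection, it suffices to treat $F$.

**Step 1.** Let $H(v)=(G(v)-G(0))/v=v^{-1}\int_0^v\rho^{-2}>0$. By (1), $T/q=AH$. We show that $\omega=H'/G'$ is nonincreasing.

For $v\ne0$ we have $\omega=1/v-(G-G(0))\rho^2/v^2$. Differentiating,
$$\omega'=-\frac2{v^2}\big[1-\rho\,(\rho-v\rho')\,H\big].$$
Let $l$ be the tangent line of $\rho$ at $v$, so that $l(v)=\rho$ and $l(0)=\rho-v\rho'$. If $l(0)\le0$, then $\omega'<0$. Otherwise $0<l\le\rho$ between $0$ and $v$, by Lemma 2. Then
$$H\le v^{-1}\int_0^vl^{-2}=\frac1{l(0)l(v)},$$
and again $\omega'\le0$.

**Step 2.** Let $F'(v_1)=0$ and $r=F(v_1)$. Put $\Psi=rG-cAH$, so that
$$r-F=q\cdot(\Psi-x-\beta v).$$
The second factor and its derivative vanish at $v_1$. In particular, $\Psi'(v_1)=\beta>0$.

Now $\Psi'=G'\cdot(r-cA\omega)$. The first factor is positive and increasing. The second is nondecreasing, and positive at $v_1$. Hence $\Psi'\ge\beta$ to the right of $v_1$ and $\Psi'\le\beta$ to its left. It follows that $\Psi\ge x+\beta v$ everywhere, that is, $F\le r$. ∎

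### A.2 Constraints at the Least Favorable Point

**Lemma 4.** *Suppose $\Pi:\mathbb R\to(0,1)$ and $1-\Pi$ are log-concave, with $\Pi(0)=\alpha_0$ and $\Pi'(0)=\theta$. Let $\overline f\le\ell\le\underline f/\kappa_0$ and $\chi(x)=(1+x)^+e^{-x}$. If $\alpha(h)=\Pi(\ell(h))$, then regret at $(h,u)\in\Theta_\infty$ is at most*
$$V\max\{\chi(\ell(h)/U),\ \chi(-\kappa_0\ell(h)/L)\}\le V .$$

*Proof.* The tangent lines of the two logarithms at zero give
$$1-\Pi(s)\le(V/U)e^{-s/U},\qquad \Pi(s)\le(V/L)e^{\kappa_0s/L}.$$
Now use $u\le U+\ell(h)$ and $-u\le L-\kappa_0\ell(h)$. ∎

**Lemma 5.** *Let $\mathbb E_0\tau<\infty$ and $g=\mathbb E_0[DS_\tau]$. For every $h$ at which $\tau$ is almost surely finite,*
$$\|g\|_*^2\le\alpha(0)(1-\alpha(0))\,\mathbb E_0\tau,\qquad |\alpha(h)-\alpha(0)-g^\top h|\le\tfrac12\|h\|^2\,\mathbb E_0\tau .$$

*Proof.* By Wald's identities, $\mathbb E_0S_\tau=0$ and $\mathbb E_0(h^\top S_\tau)^2=\mathbb E_0[h^\top Q_\tau h]\le\|h\|^2\mathbb E_0\tau$. The first claim follows from Cauchy–Schwarz and $\operatorname{Var}_0D\le\alpha(0)(1-\alpha(0))$.

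Next, $e^x\ge1+x$ gives
$$\alpha(h)=\mathbb E_0[D\Lambda_\tau(h)]\ge\alpha(0)+g^\top h-\tfrac12\|h\|^2\mathbb E_0\tau .$$
The same inequality for $1-D$ gives the other direction. ∎

Now consider a procedure with worst-case regret at most $V+\varepsilon$, where $0\le\varepsilon\le1$. For small $h$, both endpoints of the identified set are feasible and have opposite signs. So
$$1-\frac{V+\varepsilon}{U+\overline f(h)}\le\alpha(h)\le\frac{V+\varepsilon}{L-\underline f(h)} .$$
Expanding, there are $K,s_0>0$, independent of the procedure and of $\varepsilon$, such that for $\|h\|\le s_0$,
$$\theta\overline f(h)-K(\varepsilon+\|h\|^2)\le\alpha(h)-\alpha_0\le\theta\underline f(h)/\kappa_0+K(\varepsilon+\|h\|^2). \tag{4}$$
In particular, $|\alpha(0)-\alpha_0|\le K\varepsilon$. Define
$$\zeta(p)=\max_{\|h\|=1}\max\{\overline f(h)-p^\top h,\ p^\top h-\underline f(h)/\kappa_0,\ 0\}.$$
This function is continuous and coercive, and its zero set is $\mathcal P$. If $\mathbb E_0\tau<\infty$, combining (4) with Lemma 5 on the sphere $\|h\|=s$ gives
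$$\theta\,\zeta(g/\theta)\le\frac{2K\varepsilon}{s}+\Big(K+\tfrac12\mathbb E_0\tau\Big)s,\qquad 0<s\le s_0. \tag{5}$$

### A.3 Proof of Theorem 1

**Step 1: Lower bound.** Take procedures with $\varepsilon\downarrow0$ and bounded $\mathbb E_0\tau$. Setting $s=\sqrt\varepsilon$ in (5) shows that every limit point of $g/\theta$ lies in $\mathcal P$. Also $\alpha(0)\to\alpha_0$. By Lemma 5,
$$\liminf\mathbb E_0\tau\ge\frac{\theta^2\sigma^2}{\alpha_0(1-\alpha_0)}=N^* .$$
Hence $N(0)\ge\lim_{\varepsilon\downarrow0}N(\varepsilon)\ge N^*$.

**Step 2: Attainment.** If $\sigma=0$, take $\tau=0$ and $D=\alpha_0$. Since $0\in\mathcal P$, we have $-L\le u\le U$ on $\Theta_\infty$, so regret is at most $V$.

If $\sigma>0$, the stated test has $\alpha(h)=\Pi(\bar p^\top h)$, where $\Pi(s)=1-q(s/\sigma)$. Here $\Pi(0)=B/W=\alpha_0$, $\Pi'(0)=AB/(\sigma W)=\theta$, and $T(0)=AB=N^*$. Lemmas 1 and 4 give the bounds on regret and duration.

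**Step 3: Uniqueness.** Let $J=1$, and take any procedure with worst-case regret $V$ and $\mathbb E_0\tau=N^*$. By (5) with $\varepsilon=0$, we have $g/\theta\in\mathcal P$. By Lemma 5, $\|g/\theta\|_*\le\sigma$. The dual norm is strictly convex, so $g=\theta\bar p$.

Let $X$ be the index of the stated test. Then $\mathbb E_0[DX_\tau]=\theta\sigma$ and $\mathbb E_0X_\tau^2=N^*$, so both inequalities used for the first claim of Lemma 5 are equalities. This forces $D\in\{0,1\}$ and $X_\tau=W(D-\alpha_0)\in\{A,-B\}$. Thus $\tau$ is at least the exit time of $(-B,A)$. The two have the same mean, so they are equal.

**Step 4: Fixed designs.** Suppose a fixed design of length $N$ attains $V$. By (5), $g/\theta\in\mathcal P$. Under $P_0$, $h^\top S_N$ is normal with variance at most $N\|h\|^2$. Since $\mathbb E_0D=\alpha_0$, the Neyman–Pearson lemma gives
$$\theta\sigma\le\|g\|_*\le\sqrt N\,\phi(\Phi^{-1}(\alpha_0)).$$
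Conversely, let $\sigma>0$ and choose $N$ so that the outer terms are equal. Use the shares and index of the stated test, and set $D=\mathbf 1\{X_N\ge-\sqrt N\,\Phi^{-1}(\alpha_0)\}$. Lemma 4 applies with $\Pi(s)=\Phi(\Phi^{-1}(\alpha_0)+\sqrt N s/\sigma)$. ∎

### A.4 Proof of Theorem 2

**Step 1: Lower bound.** Since $\mathcal P=\emptyset$, we have $\zeta_0=\min\zeta>0$. For small $\varepsilon>0$, take $s=4K\varepsilon/(\theta\zeta_0)$ in (5). This gives
$$\mathbb E_0\tau\ge\frac{\theta^2\zeta_0^2}{4K\varepsilon}-2K .$$
In particular, no procedure with $\mathbb E_0\tau<\infty$ attains $V$.

**Step 2: A target.** Let $\Pi$ be the logistic function with $\Pi(0)=\alpha_0$ and $\Pi'(0)=\theta$, and put $m(h)=\Pi(\overline f(h))$. By Lemma 4, the treatment probability $m$ has regret at most $V$.

Use equal shares $w$, and let $\xi\sim\mathcal N(0,\mathbf I(w)^{-1})$. Both $\log m$ and $\log(1-m)$ are Lipschitz. So there is $K'$ such that, for all $x$ and all $s\in[0,1]$,
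$$\mathbb E\,m(x+s\xi)\le(1+K's)\,m(x),\qquad \mathbb E\,[1-m(x+s\xi)]\le(1+K's)(1-m(x)). \tag{6}$$

**Step 3: Implementation.** Let $t_j=4^j\max\{1,4K'^2\}$. Define
$$\hat h_j=\mathbf I(w)^{-1}S_{t_j}/t_j,\qquad \mu_j=\mathbb E_h\,m(\hat h_j).$$
For $j\ge1$, put
$$\bar m_j(x)=\mathbb E\,m\big(x+(t_{j-1}^{-1}-t_j^{-1})^{1/2}\xi\big),\qquad D_j=(2^j-1)\,m(\hat h_j)-(2^j-2)\,\bar m_j(\hat h_j).$$
By (6), $\bar m_j\le(1+2^{-j})m$ and $1-\bar m_j\le(1+2^{-j})(1-m)$. These inequalities give $D_j\ge0$ and $1-D_j\ge0$. Since $\mathbb E_h\bar m_j(\hat h_j)=\mu_{j-1}$,
$$2^{-j}\,\mathbb E_hD_j=(1-2^{-j})\mu_j-(1-2^{1-j})\mu_{j-1}.$$

Draw $\nu$ independently of the data, with $P(\nu=j)=2^{-j}$ for $j\ge1$. Stop at $t_\nu$ and take action $D_\nu$. The sum telescopes to $\alpha(h)=\lim_j\mu_j=m(h)$, which completes (ii).

For (i), modify this procedure when $\nu>n$: stop at $t_n$ and take action $m(\hat h_n)$. Then $\alpha(h)=\mu_n$. By (6), regret is at most $V(1+2^{-n})$. At every $h$, $\mathbb E_h\tau\le3t_02^n$. Choosing the smallest $n\ge1$ with $V2^{-n}\le\varepsilon$ completes (i).

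**Step 4: Fixed designs.** Fix an integer $k\ge2$ and a fixed design of length $N$. Along a direction of unit norm, the $k$th derivative of $\alpha$ equals $\varsigma^k\,\mathbb E[D\,\mathrm{He}_k(Z')]$. Here $\varsigma^2\le N$, $Z'$ is standard normal, and $\mathrm{He}_k$ is the Hermite polynomial. So $\alpha$ differs from its Taylor polynomial of degree $k-1$ at zero by at most $N^{k/2}\|h\|^k$.

Let $\zeta_k$ be the minimum, over polynomials $P$ of degree below $k$, of
$$\max_{\|h\|\le1}\max\{\overline f-P,\ P-\underline f/\kappa_0,\ 0\}.$$
The minimum exists by coercivity. It is positive, because a polynomial with value zero would vanish at the origin and have its gradient there in $\mathcal P$.

Rescaling (4) by $s\le s_0$ gives
$$\theta\zeta_k\le K\varepsilon/s+Ks+N^{k/2}s^{k-1}.$$
With $s=4K\varepsilon/(\theta\zeta_k)$ and $\varepsilon$ small, $N$ is at least a positive constant times $\varepsilon^{-2+2/k}$. Since $k$ is arbitrary, (iii) follows. ∎

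### A.5 Proof of Corollary 1

Let $\mathcal P\neq\emptyset$. If $\sigma=0$, then $\mathcal V(c)=V$. Otherwise, use the test of Theorem 1. By Lemma 4, its regret is bounded away from $V$ outside any neighborhood of $v=0$. Since $T$ is bounded and continuous, its worst-case risk is $V+cN^*+o(c)$.

If $\mathcal P=\emptyset$, use the procedure of Theorem 2(i) with $\varepsilon=\sqrt c$. Its worst-case risk is $V+O(\sqrt c)$.

For the lower bounds, take a procedure with worst-case risk at most $V+x$, where $x=\mathcal V(c)-V+c^2\to0$. Its largest risk at $h=0$ is at least $V+c\,\mathbb E_0\tau$. Hence $x\ge cN(x)$, and Theorems 1(i) and 2(i) apply. ∎

### A.6 Proof of Theorem 3

**Step 1: The two-state bound.** Take states $(h,x)$ and $(h',-y)$ with $x,y>0$. Put $\delta=\|h-h'\|$, $a=\alpha(h)$, and $b=\alpha(h')$. If $\mathbb E_h\tau<\infty$, the divergence of $P_h$ from $P_{h'}$ on $\mathcal F_\tau$ is
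$$\tfrac12\mathbb E_h[(h-h')^\top Q_\tau(h-h')]\le\tfrac12\delta^2\,\mathbb E_h\tau .$$
By data processing, it is at least $\mathrm{kl}(a,b)$. The same holds with the states exchanged. Thus every procedure satisfies
$$\lambda\,\mathrm{risk}(h,x)+(1-\lambda)\,\mathrm{risk}(h',-y)\ge\mathcal B(\lambda,x,y,\delta). \tag{7}$$

**Step 2: Regularity of $\mathcal B$.** For $\delta>0$, the objective in (2) is convex and lower semicontinuous. It is finite only on $(0,1)^2\cup\{(0,0),(1,1)\}$, and its minimum is positive.

No interior point of the diagonal is a minimizer: raising $a$ brings a first-order gain at a second-order cost. Off the diagonal, the Hessian form of $\mathrm{kl}$,
$$(s,t)\mapsto a\Big(\frac sa-\frac tb\Big)^2+(1-a)\Big(\frac s{1-a}-\frac t{1-b}\Big)^2,$$
is positive definite. The midpoint of two distinct minimizers would be an interior minimizer off the diagonal, contradicting strict convexity there. So the minimizer is unique.

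The objective is a combination, with positive coefficients, of the nonnegative lower semicontinuous functions $1-a$, $b$, $\mathrm{kl}(a,b)$, and $\mathrm{kl}(b,a)$. The minimum is concave, hence continuous, in the four coefficients. As the coefficients converge, the minimizers converge, by compactness and uniqueness. The four function values also converge, since none can fall below its limit value and their weighted sum converges. Hence $\mathcal B$ is differentiable for $\delta>0$, with derivatives given by the envelope formula.

Pinsker's inequality gives
$$0\le\min\{\lambda x,(1-\lambda)y\}-\mathcal B(\lambda,x,y,\delta)\le\frac{x^2\delta^2}{16c}. \tag{8}$$
So $\mathcal B$ is continuous at $\delta=0$ too. With (7), continuity yields $\mathcal V(c)\ge\mathcal B^*>0$.

Finally, take $1-a=b=\delta^{-2}$ in (2). By Assumption 2, $x+y\le K(1+\|z\|)$ on the domain of (3). Therefore $\mathcal B\to0$ uniformly on that domain as $\|z\|\to\infty$. Together with (8), this shows that its positive upper level sets are compact. So (3) has a maximizer $(\lambda,x,y,z)$, which we fix from now on.

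**Step 3: The case $\delta=0$.** Here $\mathcal B^*=\Gamma(x,y)$, where $\Gamma(x,y)=xy/(x+y)$. Suppose some point of $\Theta$ has $u>x$. Pair it with a point whose $-u'$ is at least $y$ minus a sufficiently small amount. This gives $(x',y',z')\in\mathcal K$ with
$$\nabla\Gamma(x,y)^\top(x'-x,\ y'-y)>0 .$$
Move a fraction $s$ of the way from $(x,y,0)$ to this point. Then $\Gamma$ rises at first order in $s$, while by (8) $\max_\lambda\mathcal B\ge\Gamma-O(s^2)$. This contradicts maximality.

Hence $u\le x$ on $\Theta$, and likewise $u\ge-y$. The stated procedure therefore has risk at most $\Gamma(x,y)=\mathcal B^*$.

**Step 4: The case $\delta>0$; first-order conditions.** Let $(a,b)$ solve (2), and put $T_+=2\,\mathrm{kl}(a,b)/\delta^2$ and $T_-=2\,\mathrm{kl}(b,a)/\delta^2$. The condition $\partial_\lambda\mathcal B=0$ says
$$x(1-a)+cT_+=yb+cT_-=\mathcal B^* .$$
This excludes $(0,0)$ and $(1,1)$. If $a<b$, the point $(b,b)$ would do better. Hence $0<b<a<1$.

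The other derivatives are $\partial_x\mathcal B=\lambda(1-a)$, $\partial_y\mathcal B=(1-\lambda)b$, and $\partial_\delta\mathcal B=-\eta$, where $\eta=2c(\lambda T_++(1-\lambda)T_-)/\delta>0$. Define
$$\beta_+=\frac{\eta}{\lambda(1-a)},\qquad\beta_-=\frac{\eta}{(1-\lambda)b}.$$
Consider the concave function $(x',y',z')\mapsto x'/\beta_++y'/\beta_--\|z'\|$. At $(x,y,z)$, its directional derivatives are those of $\mathcal B(\lambda,x',y',\|z'\|)$ divided by $\eta$. So it is maximized over the convex set $\mathcal K$ at $(x,y,z)$.

By the subdifferential sum rule, the same is true with $\|z'\|$ replaced by $p^\top z'$, for some $p$ with $\|p\|_*=1$ and $p^\top z=\delta$. That is, for all $(h,u),(h',u')\in\Theta$,
$$\frac{u-x}{\beta_+}-p^\top h+\frac\delta2\le\frac{u'+y}{\beta_-}-p^\top h'-\frac\delta2 .$$
Choose $-v_0$ between the supremum of the left side and the infimum of the right side. With $v=p^\top h-v_0$, every point of $\Theta$ satisfies
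$$u\le x+\beta_+(v-\delta/2),\qquad -u\le y-\beta_-(v+\delta/2). \tag{9}$$

**Step 5: Verification.** Use the index test $(p,v_0,A,B)$. The log likelihood ratio of drift $\delta/2$ against drift $-\delta/2$ is $\delta X_t$. So at these two drifts the test treats with probabilities $a$ and $b$, and by (1) its expected durations are $T_+$ and $T_-$.

By (9), its risk at $(h,u)$ is at most $F_+(v)$ if $u\ge0$ and at most $F_-(v)$ if $u<0$, where
$$F_+(v)=[x+\beta_+(v-\delta/2)]\,q(v)+cT(v),$$
$$F_-(v)=[y-\beta_-(v+\delta/2)]\,(1-q(v))+cT(v).$$
By Step 4, $F_+(\delta/2)=F_-(-\delta/2)=\mathcal B^*$.

Apply (7) to the scalar process $X$, with drifts $\delta/2+s$ and $-\delta/2$. For $s$ near zero,
$$\lambda F_+(\delta/2+s)+(1-\lambda)F_-(-\delta/2)\ge\mathcal B(\lambda,\ x+\beta_+s,\ y,\ \delta+s),$$
with equality at $s=0$. Both sides are differentiable, and the right side has derivative $\lambda(1-a)\beta_+-\eta=0$ there. Hence $F_+'(\delta/2)=0$. In the same way, $F_-'(-\delta/2)=0$.

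Lemma 3 now gives $F_+\le\mathcal B^*$ and $F_-\le\mathcal B^*$ on all of $\mathbb R$. So the test is minimax and $\mathcal V(c)=\mathcal B^*$. ∎

### A.7 Proof of Theorem 4

We use Lemma 1 of Kaufmann, Cappé, and Garivier (2016). Consider two parameter values under which each source has mutually absolutely continuous laws, and an adaptive design that stops almost surely. Let $\mathsf N_j$ count the draws from source $j$. If an event observed by the stopping time has probabilities $a$ and $b$ under $\gamma$ and $\gamma'$, then
$$\sum_j\mathbb E_\gamma[\mathsf N_j]\,\mathrm{KL}(P_{j,\gamma},P_{j,\gamma'})\ge\mathrm{kl}(a,b). \tag{10}$$
It applies to fractional actions through the event that an independent uniform variable is below $D$.

**Step 1: Lower bound.** Let $F=\{(h,x),(h',-y)\}$ with $x,y>0$. By (10) and Assumption 3, $\max_FR_n\ge\mathcal B(\lambda,x,y,\delta_n)$ for a sequence $\delta_n\to\|h-h'\|$. Continuity of $\mathcal B$ and Theorem 3 give the claim.

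**Step 2: Attainment.** In case (i) of Theorem 3, use the same no-data procedure. In case (ii), draw the source $j$ independently from the shares $w$ at each step. The pair $(j,Y)$ then follows a model that is differentiable in quadratic mean, with score $s=s_j(Y)$ and information $\mathbf I(w)$.

Let $\xi=e^\top s$. Let $\xi_n$ be $\xi\,\mathbf 1\{|\xi|\le n^{1/4}\}$ minus its mean under $\gamma_0$. Run the index test on the random walk with increments $\xi_n/\sqrt n-v_0/n$.

Write $r_0$ and $r_n$ for the root densities at $\gamma_0$ and $\gamma_0+h/\sqrt n$. In $L^2$,
$$\sqrt n(r_n-r_0)\to\tfrac12h^\top s\,r_0,\qquad \xi_nr_0\to\xi r_0,\qquad \xi_n(r_n-r_0)\to0 .$$
The last limit uses $|\xi_n|\le2n^{1/4}$. Under the local parameter, therefore, $\sqrt n\,\mathbb E\xi_n\to e^\top\mathbf I(w)h=p^\top h$ and $\mathbb E\xi_n^2\to1$.

The increments are uniformly $O(n^{-1/4})$, so Donsker's theorem for triangular arrays gives convergence of the walk to $X$. The time and side of exit are almost surely continuous functions of the limiting path. For large $n$, each block of $n$ increments has a sum exceeding $A+B$ with probability bounded away from zero. So $\mathsf N/n$ has uniformly geometric tails and is uniformly integrable. Thus $R_n(h,u)$ converges to the risk of the index test, which is at most $\mathcal V(c)$. ∎

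### A.8 Proof of Proposition 1

Let $\nu=\gamma_1-\gamma_0$. The identified set is $[k(m\nu-1),\,k(m\nu+1)]$, and a usable outcome scores $+1$ with probability $(1+\nu)/2$.

For $|\nu|<1$, put $\varrho=(1+\nu)/(1-\nu)$. The gambler's ruin formula gives $1-\alpha=1/(1+\varrho^m)$. By Bernoulli's inequality,
$$\varrho^m\ge1+\frac{2m\nu}{1-\nu}\ge1+2m\nu .$$
Hence $k(1+m\nu)(1-\alpha)\le k/2$. The other endpoint is symmetric.

The expected number of usable outcomes is $(m/\nu)\tanh(m\operatorname{artanh}\nu)$, read as $m^2$ at $\nu=0$. It is at most $m^2$, because $\tanh(mx)\le m\tanh x$ for $x\ge0$. The expected number of subjects is therefore at most $m^2/(1-k)=m(m+1)$. The cases $\nu=\pm1$ are immediate.

Now take any procedure with worst-case regret $k/2$. It has $\alpha=1/2$ at $\gamma_1=\gamma_0=1/2$. At $(\gamma_1,\gamma_0)=((1+\nu)/2,(1-\nu)/2)$ with $0<\nu<1$, it has
$$\alpha-\frac12\ge\frac{m\nu}{2(1+m\nu)} .$$
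In either arm, the divergence per subject of the first law from the second is $-\tfrac12(1-k)\log(1-\nu^2)$. By (10) and Pinsker's inequality, at $\gamma_1=\gamma_0=1/2$,
$$-\tfrac12(1-k)\log(1-\nu^2)\,\mathbb E\mathsf N\ge\frac{m^2\nu^2}{2(1+m\nu)^2}.$$
Letting $\nu\downarrow0$ gives $\mathbb E\mathsf N\ge m^2/(1-k)=m(m+1)$. ∎
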